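# Almost-linear-time Path Planning With Near-minimal Collision Probability Under Amortized Uncertainties

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an almost-linear-time algorithm for near-optimal navigation with noisy moves on a grid of dimension $d\ge2$ with arbitrary obstacles. The motion model is fixed. We assume that it is the same at every cell, that every move has positive probability under every action, and that the robot can point its mean displacement in any direction. The noise need not be small. For $n$ free cells, $\delta\in(0,1)$ and any fixed $k$, our randomized algorithm uses $n^{1+o(1)}/\delta$ arithmetic operations and returns a single plan vector. With high probability, this vector is positive exactly on the cells that can reach the goal, and on those cells its only local maximum is the goal. From every start, following it gives a collision probability of at most $1+\delta$ times the minimum, plus $n^{-k}$. The minimum is over all policies, with no discount and no bound on the mission time.

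**Keywords:** Path Planning; Probabilistic Finite State Machines; Supervisory Control; Markov Decision Processes; Transshipment

## 1. Introduction & Motivation

A robot that executes its moves exactly can plan on a grid in near-linear time. When moves go wrong at random, the natural objective is to minimize the probability of colliding before the goal is reached [1, 2]. The value of a cell then depends on its worse neighbors as well as its better ones. We show that, for location-independent errors satisfying two nondegeneracy conditions, this problem can still be solved approximately in almost-linear time.

### 1.1 General-purpose Planning Methodologies

The problem is a Markov decision process [3], and three families of methods apply.

1. **Label setting.** Dijkstra-like methods take near-linear time if an optimal policy always moves to better states [4, 5]. Uncontrollable moves violate this condition. Recent work uses Dijkstra's algorithm as an oracle under a weaker condition [6].
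2. **Value and policy iteration.** Policy iteration is strongly polynomial for a fixed discount [7], but exponential on general undiscounted processes [8]. Synchronous value iteration needs at least as many sweeps as the route has steps.
3. **Linear programming.** This gives the exact optimum, and a recent preprint does so in strongly polynomial time [9]. On grids, the fastest applicable method we know is the separator-based interior point method of Dong et al. [10]. Up to factors logarithmic in the size, accuracy and conditioning, it takes $n^{3/2}$ operations in two dimensions and $n^{11/6}$ in three.

### 1.2 The Recursive $\nu^\star$ Planner

Chattopadhyay, Cascone and Ray [1] model execution errors as uncontrollable transitions of a navigation automaton. Their probabilities are *amortized*, that is, averaged into one law used throughout the workspace. The planner of [1] performs up to linearly many optimizations of the automaton, each a sequence of linear solves, and assembles the results into one vector. Their main result makes three assertions about this vector: it is positive exactly on feasible states, it has no local maxima, and following it is optimal. The third assertion fails for some admissible goal weights (Remark 2).

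### 1.3 Scope of Current Work & Key Contributions

Our main result, Proposition 4, concerns a fixed location-independent motion model satisfying conditions (A1) and (A2) below. It keeps the first two assertions. It replaces the third by the guarantee
$$\text{collision probability}\ \le\ (1+\delta)\cdot\text{minimum}+n^{-k}$$
at all starts simultaneously, and it takes $n^{1+o(1)}/\delta$ operations. In the plane this improves on [10] whenever $\delta\ge n^{-1/2+c}$ for a constant $c>0$.

The result covers the circular robot of [1], with positive zero-mean errors, at every noise level. It does not cover the models of [1] with heading or history.

The proof rests on two estimates that hold uniformly over obstacle maps.

- An inverse-polynomial termination probability barely changes the optimum (Proposition 1).
- Reaching a prescribed neighboring cell is only $n^{o(1)}$ times riskier than merely surviving for a short while (Proposition 2).

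The second estimate provides an *undirected* metric in which the planning problem is well conditioned.

Several ideas are borrowed. Preconditioning by transshipment cost is due to Sherman [11], and the repeated removal of well-served starts follows Becker et al. [12]. Proposition 1 uses Bernstein's method of differencing the equation (see [13] for difference Bellman equations), together with a power below one in the spirit of Stein and Weiss [14]. Proposition 2 uses the inf-convolution of viscosity theory [15].

Section 2 sets up the model. Sections 3 and 4 prove the two estimates. Section 5 describes one planning round, and Section 6 assembles the planner and proves the main result. Section 7 concludes.

## 2. Preliminaries: Navigation Automata & Terminating Plants

### 2.1 The Navigation Model

**Definition 1 (Motion model).** Fix $d\ge2$ and a finite symmetric set $\Sigma\subset\mathbb Z^d$ of moves, containing $0$ and the unit coordinate vectors. Fix finitely many actions $a$, each with a probability distribution $P_a$ on $\Sigma$. We assume:

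- **(A1)** $P_a(\sigma)\ge u>0$ for all $a$ and all $\sigma\in\Sigma$.
- **(A2)** The origin is interior to the convex hull of the means $\sum_\sigma P_a(\sigma)\sigma$.

The input is a set $F\subset\mathbb Z^d$ of $n$ free cells and a goal $g\in F$. All other cells are blocked. Under action $a$, the robot moves from $x$ to the *neighbor* $x+\sigma$ with probability $P_a(\sigma)$.

A run ends at $g$ or in a collision with a blocked cell. By (A1), it ends almost surely. Let $\varphi_0(x)$ be the least collision probability from $x$ over all policies. A cell is *feasible* if a path of neighboring free cells joins it to $g$.

Write $P_aV(x)=\sum_\sigma P_a(\sigma)V(x+\sigma)$. A policy *follows* $V$ if at each $x$ it takes an action maximizing $P_aV(x)$.

Let $B(x,j)$ be the set of cells within $j$ moves of $x$. In the absence of obstacles, any policy started at $x$ occupies each cell of $B(x,j)$ at time $j$ with probability at least $u^j$. The letters $C,c$ denote positive constants that depend only on the motion model and may change between occurrences.

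**Remark 1.** For the circular robot of [1], an action is a set $E$ of enabled moves among the eight available. For $\sigma\ne0$,
$$P_E(\sigma)=u_\sigma+\tfrac{\gamma}{8}\mathbf 1_{\sigma\in E},\qquad \sum_{\sigma\neq0} u_\sigma=1-\gamma,$$
and the remaining probability is a self-loop. Averaging each $P_E$ with the point mass at $0$ changes neither $\varphi_0$, nor the maximizing actions, nor the collision probability of a stationary policy. So (A1) only requires all $u_\sigma>0$.

If the errors have zero mean, (A2) holds for every $\gamma\in(0,1)$. For biased errors it holds whenever $\gamma>4/5$, since the sums $\sum_{\sigma\in E}\sigma$ include $(\pm2,\pm2)$. The supervisor that enables exactly the moves increasing $V$ follows $V$. Definition 1 also allows the usual slippery gridworld, where an action attempts a single move.

**Remark 2.** The assembled plan of [1] need not be optimal. Take the ring of free cells
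$$g=(0,0),\quad r_1=(1,1),\quad r_2=(2,1),\quad x=(3,0),\quad l_2=(2,-1),\quad l_1=(1,-1).$$
Let $\epsilon=1-\gamma$ be small. Put $u_{(-1,-1)}=0.3\epsilon$, and $u_\sigma=0.1\epsilon$ for the other seven moves.

To first order, and in units of $1.6\epsilon$, the collision probabilities of a supervisor whose enabled moves lead to the goal satisfy
$$\sum_{z\to z'\text{ enabled}}(\varphi(z)-\varphi(z'))=3,4,3,4,4\qquad\text{at }z=r_1,r_2,x,l_2,l_1.$$
The optimal values are $3,7,9,8,4$.

The goal weight $12\epsilon$, or $7.5$ units, is admissible in [1]. With measures taken in the limit of vanishing termination, the first recursion step turns $r_1,r_2,l_1$ into goals. The second step gives risk $3$ to $x$ and risk $3.5$ to $l_2$. The assembled plan therefore disables $x\to l_2$, and its true risk from $x$ is $10$ units instead of $9$.

### 2.2 Terminating Plants & Certified Plans

For $0<\theta\le1/2$, the *terminating plant* ends the run with probability $\theta$ before each step. Termination and collision both lead to a failure state $\dagger$. Put
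$$\mathcal TV=(1-\theta)\max_aP_aV.$$
The optimal success probability $v_\theta$ equals $1$ at $g$, vanishes off $F$, and solves $v_\theta=\mathcal Tv_\theta$ on $F\setminus\{g\}$. A stationary policy following $v_\theta$ attains it [3]. Write $\varphi_\theta=1-v_\theta$. By monotone convergence, $\varphi_\theta\downarrow\varphi_0$ as $\theta\downarrow0$.

**Definition 2.** A *certified plan* is a function $V:\mathbb Z^d\to[0,1]$ that equals $1$ at $g$, vanishes off $F$, and satisfies $V\le\mathcal TV$ on $F\setminus\{g\}$.

**Lemma 1.** *Let $V$ be a certified plan.*

1. *$V\le v_\theta$, and a policy following $V$ from $x$ reaches $g$ with probability at least $V(x)$.*
2. *Every $x\ne g$ with $V(x)>0$ has a neighbor of strictly larger value.*
3. *The pointwise maximum of $V$ and another certified plan is certified.*

*Proof.* Set $V(\dagger)=0$. Under a policy following $V$, the value of the current state is a bounded submartingale in the terminating plant. Optional stopping gives Statement 1, since removing termination only helps. Statement 2 holds because $1-\theta<1$, and Statement 3 because $\mathcal T$ is monotone. ∎

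**Lemma 2 (Steering).** *There are $C_0,c_0>0$ such that, without obstacles, the robot can visit any prescribed neighbor within $j$ steps with probability at least $1-C_0e^{-c_0j}$.*

*Proof.* Place the target at $0$. By (A2), there is $b>0$ such that at every $z\ne0$ some action has a mean whose component along $z/|z|$ is at most $-b$. For this action,
$$\mathbb E\,e^{\kappa(|z+\sigma|-|z|)}\le1-\kappa b+O(\kappa^2+\kappa/|z|).$$
For a small fixed $\kappa$, the function $e^{\kappa|z|}$ thus satisfies a geometric drift condition outside a finite set. The chain is irreducible by (A1). For such a chain, the hitting time of each state has an exponential moment [16, Ch. 15]. Only finitely many starting points occur. ∎

## 3. Bounding The Required Termination Probability

In this section $v=v_\theta$, and $P$ is the transition operator, *without* termination, of a stationary policy following $v$. Thus
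$$Pv\ge v+\theta v\quad\text{on }F\setminus\{g\},\qquad v\ge(1-\theta)P_av\quad\text{on }F\text{ for every }a.\tag{1}$$
Define the slope $M(x)=\max_{\sigma\in\Sigma}\,(v(x)-v(x+\sigma))\ge0$.

**Lemma 3.**

1. *If $B(x,1)\subset F\setminus\{g\}$, then $PM(x)\ge M(x)$.*
2. *If $B(x,j+1)\subset F$, then*
$$M(x)\le C_0e^{-c_0j}\Big(v(x)-\min_{B(x,j+1)}v\Big)+j\theta v(x).$$

*Proof.* **Statement 1:** Let $a$ be the action used at $x$. It is also available at $x+\sigma$, with the same law. Hence
$$v(x)-v(x+\sigma)\le(1-\theta)\sum_{\sigma'}P_a(\sigma')\big(v(x+\sigma')-v(x+\sigma'+\sigma)\big)\le PM(x).$$

**Statement 2:** Start at the lowest neighbor $x'$ and steer toward $x$. Stop on arrival or after $j$ steps, at a cell $Z\in B(x,j+1)$. By (1),
$$v(x')\ge(1-\theta)^j\,\mathbb Ev(Z).$$
Now apply Lemma 2 and $(1-\theta)^j\ge1-j\theta$. ∎

Fix $J\ge2$ with $JC_0e^{-c_0(J-1)}\le1/8$, and put
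$$c_2=\min\{1/(16J),\,u^J/4\},\qquad \varepsilon=c_2/(4J),\qquad m(x)=\theta v(x)+\max_{B(x,J)}M.$$
The difference of $v$ between two neighbors is at most the slope at the higher one. Therefore
$$|v-v(x)|\le Jm(x)\quad\text{on }B(x,J).\tag{2}$$

The next lemma constructs a submartingale that grows like a power of $v-h$ *smaller than one*.

**Lemma 4.** *There are constants $J'>J$ and $\lambda,\alpha,c_1\in(0,1/2]$ with the following property. For $h\in[0,1]$, put $w=v-h$ and*
$$f=w^{1-\alpha}\big(1+\lambda\min\{M/w,1\}^2\big)\quad\text{where }w>0,\qquad f=0\quad\text{elsewhere}.$$
*Call $x$ interior if $B(x,J')\subset F\setminus\{g\}$. Call it flat if $w(x)>0$ and $m(x)\le\varepsilon w(x)$. For interior $x$:*

1. *If $x$ is not flat, then $P^{J'}f(x)\ge(1+c_1)f(x)$.*
2. *If $x$ is flat, then $P^Jf(x)\ge f(x)$.*

*Proof.* There is nothing to prove if $w(x)\le0$. All relations used below are homogeneous in $(v,h)$, so we rescale to $w(x)=1$. Write $m=m(x)$.

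**Statement 1:** Put $C_1=2u^{-J}$. Choose $j\ge1$ with $C_0e^{-c_0j}(C_1+1)\le\varepsilon/8$, and set $J'=J+j+1$. We first show that
$$P^{J'}w^+(x)\ge1+c_3\tag{3}$$
for a constant $c_3\in(0,1)$ independent of $\lambda$ and $\alpha$. By (1), both $w$ and $w^+$ are submartingales during these $J'$ steps. There are three cases.

- If $w\ge C_1$ somewhere in $B(x,J)$, then $P^{J'}w^+(x)\ge P^Jw^+(x)\ge2$.
- If $\theta v(x)\ge\varepsilon/(8jC_1)$, then $P^{J'}w(x)\ge1+\theta v(x)$ suffices.
- Otherwise, since $m>\varepsilon$, some $z\in B(x,J)$ has $M(z)\ge\varepsilon/2$. Also $w(z)\le C_1$, so $v(z)\le C_1v(x)$ and $j\theta v(z)\le\varepsilon/8$. If $w\ge-1$ throughout $B(z,j+1)$, Lemma 3 would give $M(z)\le\varepsilon/4$. Hence $w<-1$ somewhere in $B(x,J')$, and $P^{J'}w^+(x)\ge P^{J'}w(x)+u^{J'}\ge1+u^{J'}$.

This proves (3).

Let $C_2=16u^{-2J'}$. If $w\ge C_2$ somewhere in $B(x,J')$, then $P^{J'}f(x)\ge u^{J'}C_2^{1/2}=4\ge2f(x)$. Otherwise $f\ge C_2^{-\alpha}w^+$ on this ball. Since $f(x)\le1+\lambda$, we get
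$$P^{J'}f(x)\ge\frac{(1+c_3)C_2^{-\alpha}}{1+\lambda}\,f(x).$$
Statement 1 follows, with $c_1=c_3/2$, for all sufficiently small $\lambda$ and $\alpha$. Fix such a $\lambda$.

**Statement 2:** Now $m\le\varepsilon$. On $B(x,J)$ write $w=1+\tau$. By (2), $|\tau|\le Jm\le1/2$, and $M\le m\le w$. Taylor's formula gives
$$f=(1+\tau)^{1-\alpha}+\lambda M^2(1+\tau)^{-1-\alpha}\ \ge\ 1+(1-\alpha)\tau-2\alpha\tau^2+\lambda M^2-2\lambda m^2|\tau|.$$
Since $P^J\tau(x)\ge\theta v(x)$,
$$P^Jf(x)-f(x)\ge\tfrac12\theta v(x)+\lambda\Delta-2\alpha J^2m^2-2\lambda J\varepsilon m^2,\tag{4}$$
where $\Delta=P^J(M^2)(x)-M(x)^2$. By Lemma 3, $P^JM(x)\ge M(x)$, and so
$$\Delta\ge P^J\big[(M-M(x))^2\big](x)\ge0.$$

We claim that the first two terms on the right of (4) total at least $\lambda c_2m^2$. This is clear if $\theta v(x)\ge m/(8J)$. Otherwise $M\ge3m/4$ somewhere in $B(x,J)$, while Lemma 3 with $j=J-1$ gives $M(x)\le m/4$. Then $\Delta\ge u^Jm^2/4$, which proves the claim.

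Since $2J\varepsilon=c_2/2$, the right side of (4) is nonnegative once $\alpha\le\lambda c_2/(4J^2)$. ∎

**Proposition 1.** *For every map and every $\theta\le1/2$, we have $\varphi_\theta\le\varphi_0+Cn\theta^\alpha$.*

*Proof.* Run the policy $P$ in the terminating plant from any start. Let $G(y)$ be the expected number of visits to $y\in F\setminus\{g\}$. We claim that
$$\theta v(y)G(y)\le C\theta^\alpha.\tag{5}$$
Assume $v(y)>0$. Apply Lemma 4 with $h=(1-\theta)v(y)$, so that $w(y)=\theta v(y)$. Note that $0\le f\le2$. Give $f$ the value $0$ once the run has ended.

Cut the run into blocks. A block starting at a flat interior cell has length $j=J$, and every other block has length $j=J'$.

A block with a non-interior start ends the run with probability at least $u^{J'}$. The expected number of these blocks is thus at most $C$, and each decreases $f$ by at most $2$.

For a block with an interior start $x$, call $P^jf(x)-f(x)\ge0$ its *gain*. The expected increment of $f$ over the block is at least its gain minus twice the probability of termination within it. Termination happens at most once. Summing the increments therefore shows that the expected total gain is at most $C$.

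A block with a flat interior start $x$ cannot visit $y$. Indeed, if $y\in B(x,J)$, then (2) gives both $w(y)\ge w(x)/2$ and
$$w(y)=\theta v(y)\le(1+J)m(x)<w(x)/2.$$

If a block with a non-flat interior start $x$ can visit $y$, then $P^{J'}f(x)\ge u^{J'}f(y)$. By Lemma 4, its gain is at least
$$\frac{c_1}{1+c_1}P^{J'}f(x)\ge c\,(\theta v(y))^{1-\alpha}.$$
Each block contains at most $J'$ visits. Hence $G(y)\le C+C(\theta v(y))^{\alpha-1}$, which proves (5).

Now let $\theta\le1/4$, and let $v'\le v$ be the success probability of the same policy under termination probability $2\theta$. On $F\setminus\{g\}$,
$$v-v'=(1-2\theta)P(v-v')+\theta Pv\le(1-\theta)P(v-v')+2\theta v.$$
Iterating and using (5),
$$v_\theta-v_{2\theta}\le v-v'\le2\theta\sum_yG(y)v(y)\le Cn\theta^\alpha.$$
Apply this with $\theta/2,\theta/4,\dots$ in place of $\theta$, and sum. ∎

## 4. Bounding The Risk Of Undoing An Uncontrollable Move

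From now on, $D=\log(1/\theta)$ exceeds a sufficiently large constant. Put
$$L=\lceil D^{1/5}\rceil,\qquad T=C_3L^2,\qquad s=T^2,\qquad K=\lceil\exp(D^{5/6})\rceil.$$
The integer constant $C_3$ is chosen in the proof of Proposition 2.

**Definition 3 (Hazard).** Let $U$ be the unique bounded solution of
$$U=1\quad\text{off }F,\qquad U=(1-1/s)\min_aP_aU\quad\text{on }F.$$
The *hazard* is $H=U+\theta$.

The goal plays no role here. The hazard measures the risk to a robot that tries only to survive for about $s$ steps.

**Lemma 5.**

1. *$H(x+\sigma)\le(2/u)H(x)$ for all $x\in\mathbb Z^d$ and $\sigma\in\Sigma$.*
2. *$\min_aP_aH\le(1+2/s)H$ on $F$.*
3. *Let $X_0=x,X_1,\dots,X_N$ be a run of an optimal policy of the terminating plant, with $x\in F\setminus\{g\}$. Then*
$$\mathbb E\sum_{t<N}H(X_t)\le Cs^2\varphi_\theta(x).$$

*Proof.* **Statements 1 and 2** follow from Definition 3 and (A1), since $H$ takes its largest value on blocked cells.

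**Statement 3:** Write $\varphi=\varphi_\theta$ and $\bar\varphi=\max_{B(g,1)}\varphi$. At every cell $z\ne g$ we have $\varphi(z)\ge\min_aP_a\varphi(z)$, and so $\varphi(z)\ge u\varphi(z+\sigma)$.

Since $d\ge2$, any two cells of $B(g,1)\setminus\{g\}$ are joined by a lattice path of bounded length avoiding $g$. Thus $\varphi\ge c\bar\varphi$ on that set. Every successful run from $x$ visits the set, so $\varphi(x)\ge c\bar\varphi$.

The function $\varphi+s\bar\varphi$ is a supersolution of the equation for $U$. At $g$ this follows from $(1-1/s)(1+s)\le s$, and elsewhere it is immediate. Hence
$$U(g)\le s\bar\varphi\le Cs\varphi(x).$$

Set $U(\dagger)=1$. Each step from $X_t$ increases $U$ by at least $U(X_t)/s$ in conditional expectation. Therefore
$$\mathbb E\sum_{t<N}U(X_t)\le s\,\mathbb EU(X_N)\le s\big(\varphi(x)+U(g)\big).$$
Finally, $\theta\,\mathbb EN$ is the termination probability, which is at most $\varphi(x)$. ∎

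**Proposition 2.** *Let $x,y$ be neighboring free cells, and treat $g$ as an ordinary free cell. In the terminating plant, some deterministic policy from $x$ takes at most $K$ steps and stops at $y$ with probability at least $1-KH(x)$.*

*Proof.* We ignore termination until the last step.

*Step 1: regularizing the hazard.* By Lemma 5, $\psi=\log H$ is $C$-Lipschitz in the Euclidean norm. Put $\beta=1/L$ and
$$\log\Psi(x)=(1-\beta)\min_{z\in\mathbb Z^d}\big\{\psi(z)+|x-z|^2/s\big\}.$$
Choose a minimizer $z_x$. The Lipschitz bound and $H\ge\theta$ give
$$|x-z_x|\le Cs,\qquad \theta\le\Psi(x)\le e^{\beta D}H(x),\qquad \log\Psi(x)\ge(1-\beta)\psi(x)-Cs.\tag{6}$$

Call $x$ *exposed* if $z_x$ is blocked or a blocked cell lies within distance $s$ of $x$. Then $\psi(x)\ge-Cs$. So there is $\Lambda=e^{Cs}$ such that $\Lambda\Psi(x)\ge1$ at every exposed cell.

*Step 2: a safe action.* Suppose $x$ is not exposed. Put $p=2(x-z_x)/s$, so that $|p|\le C$. Using $z_x$ as a competitor at $x+h$ gives
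$$\Psi(x+h)\le\Psi(x)\exp\big((1-\beta)\,p\cdot h+|h|^2/s\big).\tag{7}$$
Minimality of $z_x$ gives
$$\psi(z_x+\sigma)-\psi(z_x)\ge p\cdot\sigma-|\sigma|^2/s.$$
Apply Statement 2 of Lemma 5 at $z_x$. It yields an action $a$ for which
$$\Gamma(t)=\log\sum_\sigma P_a(\sigma)e^{t\,p\cdot\sigma}$$
satisfies $\Gamma(1)\le C/s$.

Now $\Gamma(0)=0$, and $\Gamma''(t)$ is the variance of $p\cdot\sigma$ under a tilted law. For $t\in[0,1]$ this law gives every move probability at least $c$, so $\Gamma''(t)\ge c|p|^2$. Consequently
$$\Gamma(1-\beta)\le C/s-c|p|^2/L.\tag{8}$$

*Step 3: a recursive policy.* Put $\Lambda_i=\max\{\Lambda,\theta^{-1}e^{-c_0Li/2}\}$. We prove by induction on $i$ that, for all neighboring free $x,y$, some policy of at most $s^i$ steps goes from $x$ to $y$ except with probability $\Lambda_i\Psi(x)$.

The claim is vacuous if $i=0$ or if $x$ is exposed. For a non-exposed $x$, the policy of level $i+1$ is as follows.

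1. Steer toward $y$ for at most $L$ steps, and stop on arrival.
2. If this fails, apply the action $a$ for $T$ steps. Call the resulting cell $x+Z$.
3. Choose a lattice path from $x+Z$ to $y$ of at most $CT$ steps, staying within bounded distance of the segment $[x,x+Z]$. Traverse each of its edges with the policy of level $i$, and give up if one of these attempts fails.

The first two phases and the chosen path stay within distance $CT\le s$ of $x$, so they meet no blocked cell. Given $Z$, the induction hypothesis and (7) bound the failure probability of the third phase by
$$CT\,\Lambda_i\Psi(x)\big(1+e^{(1-\beta)p\cdot Z}\big).$$

Condition on any unsuccessful outcome of the first phase. Its displacement is at most $CL$, and the steps of the second phase are independent with law $P_a$. By (8),
$$\mathbb E\,e^{(1-\beta)p\cdot Z}\le\exp\big(C|p|L-c|p|^2T/L+CT/s\big)\le C\exp(CL^3/T).$$
These constants do not depend on $C_3$. Choose $C_3$ so that the last exponent is at most $c_0L/4$.

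The first phase fails with probability at most $C_0e^{-c_0L}$. For large $D$, the total failure probability is therefore at most
$$CT\,e^{-3c_0L/4}\Lambda_i\Psi(x)\le e^{-c_0L/2}\Lambda_i\Psi(x)\le\Lambda_{i+1}\Psi(x).$$
The duration is at most $L+T+CTs^i\le s^{i+1}$. This completes the induction.

*Step 4: conclusion.* Take $i=\lceil2D/(c_0L)\rceil$, so that $\Lambda_i=\Lambda$. Termination adds at most $\theta s^i\le s^iH(x)$ to the failure probability. By (6), the total is at most $(\Lambda e^{\beta D}+s^i)H(x)$. Finally,
$$\Lambda e^{\beta D}+s^i=\exp\big(O(D^{4/5}\log D)\big)\le K.\qquad∎$$

## 5. Near-optimal Planning Via Transshipment

Fix $k\ge1$ and set $\theta=n^{-(k+2)/\alpha}$. Then $K=n^{o(1)}$. We may assume that $n$ is large, by adding distant isolated free cells. Write $\varphi=\varphi_\theta$.

Time is counted in arithmetic operations and comparisons on real numbers. The notation $\tilde O$ hides powers of $\log n$.

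### 5.1 Computational Primitives

Consider a connected undirected graph with positive edge lengths. For a vector $b$ on its vertices with zero sum, let $\|b\|$ be the least cost of a flow with net outflow $b$. We use three published results.

- **(T1) Transshipment** (Fox [17]; see also [11, 18]). Suppose the graph has $O(n)$ edges, with lengths in $[n^{-O(1)},1]$. For any $b$, a flow of cost at most $2\|b\|$ can be found in time $\tilde O(n)$. In the same time one can build a matrix $R$, with $\tilde O(1)$ nonzero entries per column, such that
$$\|b\|\le\|Rb\|_1\le\tilde O(1)\,\|b\|\qquad\text{for all zero-sum }b.$$
(The approximator of [17, §4] has $\tilde O(1)$ entries per column for each distance scale, and here there are $O(\log n)$ scales.)
- **(T2) Box-simplex games** (Jambulapati and Tian [19, Theorem 1], after Sherman [20]). Consider a zero-sum game with payoff $\xi^\top Q\pi$ plus linear terms. Here $\xi$ has entries in $[-1,1]$, and $\pi$ is a probability vector with $N$ entries. If the columns of $Q$ have $\ell_1$-norm at most $\omega$, a pair with duality gap at most $\zeta$ can be found in time $O(\operatorname{nnz}(Q)\,\omega\log N/\zeta)$.
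- **(T3) Diagonally dominant systems** (a special case of Cohen et al. [21, Theorem 4.1]). Let $Q\ge0$ have $O(n)$ rows, $O(n)$ nonzero entries, and row sums at most $1-n^{-O(1)}$. Let $\|r\|_\infty\le1$. With high probability, $(I-Q)^{-1}r$ can be computed within $\zeta$ in every coordinate in time $n^{1+o(1)}\log^{O(1)}(1/\zeta)$.

### 5.2 The Hazard Metric

Iterate the equation for $U$ a total of $\lceil sD\rceil$ times, starting from the indicator of the blocked set. The result lies between $U-\theta$ and $U$. Adding $2\theta$ gives a function $\hat H$ with $H\le\hat H\le2H$, in time $\tilde O(n)$. Put
$$\rho(x)=\min\{1,K\hat H(x)\}.$$

Form an undirected graph on $F\cup\{\dagger\}$. Join distinct neighboring free cells by an edge of length $\ell(x,x')=\max\{\rho(x),\rho(x')\}$. Join every free cell to $\dagger$ by an edge of length $1$. All lengths lie in $[\theta,1]$. From now on, $\|\cdot\|$ and $R$ refer to this graph.

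Let $e_x$ be the unit vector at the vertex $x$. Define a matrix $A$ with columns $A_j$ and column weights $\rho_j$ as follows.

- For $j=(x,a)$ with $x\in F\setminus\{g\}$, the column is $e_x$ minus the law of the next state under $a$ in the terminating plant. Its weight is $\rho(x)$.
- One further column is $A_\dagger=e_\dagger-e_g$. Its weight is $1$.

**Lemma 6.**

1. *$\|A_j\|\le C\rho_j$ for every $j$.*
2. *For every $x\in F\setminus\{g\}$ there is $\mu^x\ge0$ with*
$$A\mu^x=e_x-e_g,\qquad \mu^x_\dagger=\varphi(x),\qquad \sum_j\rho_j\mu^x_j\le K^2\varphi(x).$$

*Proof.* **Statement 1:** Route every transition along its own edge. By Lemma 5, the edges from $x$ to free cells have length at most $C\rho(x)$. If $x$ has no blocked neighbor, the mass sent to $\dagger$ is $\theta\le\rho(x)$. If it has one, then $\rho(x)\ge u/2$. Also $\|A_\dagger\|\le1$.

**Statement 2:** Let $\mu^x_{(z,a)}$ be the expected number of times an optimal run from $x$ uses action $a$ at $z$. Put $\mu^x_\dagger=\varphi(x)$. Telescoping along the run gives $A\mu^x=e_x-e_g$. By Lemma 5, the weighted sum is at most $(CKs^2+1)\varphi(x)\le K^2\varphi(x)$. ∎

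### 5.3 One Planning Round

**Proposition 3.** *Let $\eta\in(0,1)$ and $q\in[\theta,1]$. Let $S\subset F\setminus\{g\}$ be nonempty, with $\varphi\le q$ on $S$. In time $n^{1+o(1)}/\eta$ one can compute, with high probability, a certified plan $V$ and a set $S'\subset S$ such that $|S'|\ge|S|/2$ and*
$$1-V\le\varphi+4\eta q\quad\text{on }S'.$$

*Proof.* Write $\operatorname{avg}$ for the average over $S$.

*Step 1: a well-conditioned game.* Put
$$b=\operatorname{avg}e_x-e_g,\qquad Y=\Big\{\mu\ge0:\sum_j\rho_j\mu_j\le K^2q\Big\},$$
$$\Phi(\mu,\xi)=\mu_\dagger+2\xi^\top R(b-A\mu).$$
The minimizer chooses $\mu\in Y$, and the maximizer chooses $\xi$ with entries in $[-1,1]$.

The variables $\rho_j\mu_j/(K^2q)$, together with one slack variable, range over a simplex. In these variables the game matrix has $\tilde O(n)$ nonzero entries. By Lemma 6 and (T1), its columns have $\ell_1$-norm $\tilde O(K^2q)$. So (T2) finds, in time $\tilde O(nK^2/\eta)$, a pair $(\mu,\xi)$ with
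$$\mu_\dagger+2\|R(b-A\mu)\|_1\le\min_{\mu'\in Y}\Phi(\mu',\xi)+\eta q.\tag{9}$$

*Step 2: lower bounds.* For $x\in S$, compute
$$\varphi^-(x)=2\xi^\top R(e_x-e_g)+\min_{\mu'\in Y}\big(\mu'_\dagger-2\xi^\top RA\mu'\big).$$
The minimum is independent of $x$ and is attained at one of the $O(n)$ vertices of $Y$. Since $\mu^x\in Y$, Lemma 6 gives $\varphi^-(x)\le\varphi(x)$. Moreover,
$$\operatorname{avg}\varphi^-=\min_{\mu'\in Y}\Phi(\mu',\xi).\tag{10}$$

*Step 3: a policy with jumps.* Use (T1) to route $b-A\mu$. This gives a flow $f\ge0$ on directed edges with
$$\operatorname{cost}(f)=\sum f_{xx'}\,\ell(x,x')\le2\|R(b-A\mu)\|_1.$$

Define $W$ as follows. It equals $1$ at $g$, and $0$ at $\dagger$ and on blocked cells. At $x\in F\setminus\{g\}$ it is the weighted average of

- the numbers $(1-\theta)P_aW(x)$, with weights $\mu_{(x,a)}$, and
- the numbers $(1-\ell(x,x'))W(x')$, with weights $f_{xx'}$.

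If all these weights vanish, put $W(x)=0$. This linear system has the form in (T3), with row sums at most $1-\theta$. Its unique solution takes values in $[0,1]$.

Since $f$ routes $b-A\mu$,
$$\operatorname{avg}W-1=W\cdot b=\sum_j\mu_j\,(W\cdot A_j)+\sum f_{xx'}\big(W(x)-W(x')\big).$$
Group the terms by the vertex they leave.

- At $x\in F\setminus\{g\}$ they total $-\sum_{x'}f_{xx'}\ell(x,x')W(x')$, by the equation for $W(x)$.
- At $g$ they are nonnegative.
- At $\dagger$ they total at least $-\mu_\dagger-\sum_{x'}f_{\dagger x'}$.

Thus $\operatorname{avg}(1-W)\le\mu_\dagger+\operatorname{cost}(f)$. By (9) and (10),
$$\operatorname{avg}(1-W)\le\operatorname{avg}\varphi^-+\eta q.\tag{11}$$

*Step 4: numerical error.* On $F\setminus\{g\}$ we have $W\le\mathcal JW$, where
$$\mathcal JW(x)=\max\Big\{\mathcal TW(x),\ \max_{x'}\,(1-\ell(x,x'))W(x')\Big\}$$
and $x'$ ranges over the graph neighbors of $x$. The operator $\mathcal J$ is monotone and $(1-\theta)$-Lipschitz in the maximum norm.

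Use (T3) to compute $\tilde W$ within $\zeta=\theta\eta q/3$ of $W$, keeping the boundary values exact. Then $\tilde W\le\mathcal J\tilde W+2\zeta$. Put $V_0=(\tilde W-2\zeta/\theta)^+$ on $F\setminus\{g\}$, with the same boundary values. Then $W-\eta q\le V_0\le W$, and
$$\mathcal JV_0\ge\mathcal J\tilde W-(1-\theta)\,2\zeta/\theta\ge\tilde W-2\zeta/\theta.$$
Since also $\mathcal JV_0\ge0$, we have $V_0\le\mathcal JV_0$.

*Step 5: removing the jumps.* For $i=1,\dots,K$, put $V_i=\max\{V_0,\mathcal TV_{i-1}\}$ on $F\setminus\{g\}$, again with the same boundary values. This takes time $O(nK)$.

The sequence is nondecreasing. The function $V_i$ is the optimal expected payoff of a robot that takes at most $i$ steps and collects $V_0$ where it stops. Allowing the robot to continue from $g$ changes nothing, since $V_0(g)=1$. Similarly, $\mathcal TV_{K-1}$ is the optimal payoff with at least one and at most $K$ steps.

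If $\ell(x,x')<1$, then $\ell(x,x')\ge KH(x)$. The policy of Proposition 2 then shows that
$$\mathcal TV_{K-1}(x)\ge(1-\ell(x,x'))V_0(x').$$
For $\ell(x,x')=1$ this inequality is trivial. Hence $V_0\le\mathcal JV_0\le\mathcal TV_{K-1}$, and so $V_K=\mathcal TV_{K-1}\le\mathcal TV_K$. Thus $V=V_K$ is certified.

*Step 6: the set $S'$.* By Lemma 1, $1-V\ge\varphi\ge\varphi^-$ on $S$. By (11) and $V\ge W-\eta q$, the average of $1-V-\varphi^-$ is at most $2\eta q$. Let $S'$ be the set of cells in $S$ where this quantity is at most $4\eta q$. Markov's inequality gives $|S'|\ge|S|/2$. ∎

## 6. Plan Assembly & The Main Result

**Algorithm 1.**

1. Compute the hazard metric and the matrix $R$. Put $\eta=\delta/16$.
2. By breadth-first search in $F$, initialize $V(x)=(u/2)^{\operatorname{dist}(x,g)}$ on feasible cells. Put $V=0$ elsewhere.
3. For $q=1,\frac12,\frac14,\dots$, while $q\ge\theta$:
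   - Put $S=\{x\in F\setminus\{g\}:1-V(x)\le q\}$.
   - While $S\ne\emptyset$, apply Proposition 3, replace $V$ by its maximum with the returned plan, and remove $S'$ from $S$.
4. Return $V$.

**Proposition 4 (Main result).** *Fix a motion model as in Definition 1, so that $d\ge2$ and (A1) and (A2) hold. Fix $k\ge1$. For every map with $n$ free cells and every $\delta\in(0,1)$, Algorithm 1 uses $n^{1+o(1)}/\delta$ arithmetic operations. With high probability, its output $V$ satisfies the following statements.*

1. *A cell $x$ is feasible if and only if $V(x)>0$.*
2. *Every feasible $x\ne g$ has a neighbor of strictly larger value. Hence every path from a feasible cell along which $V$ increases extends to such a path ending at $g$.*
3. *From every $x\in F$, a policy following $V$ collides with probability at most*
$$1-V(x)\le(1+\delta)\varphi_0(x)+n^{-k}.$$

*Proof.* The initial $V$ is certified, because every feasible $x\ne g$ has a free neighbor closer to $g$, and $(1-\theta)u\ge u/2$. By Lemma 1, $V$ remains certified. In particular $\varphi\le1-V\le q$ on $S$, so Proposition 3 applies.

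There are $O(\log n)$ values of $q$, with $O(\log n)$ rounds each. This gives the running time, and a union bound gives the success probability.

**Statements 1 and 2:** The initial plan is positive on feasible cells, and $V$ never decreases. By Lemma 1, every cell of positive value other than $g$ has a neighbor of strictly larger value. Since $F$ is finite, repeated ascent from such a cell ends at $g$. This proves both statements.

**Statement 3:** Lemma 1 bounds the collision probability by $1-V(x)$. The case $x=g$ is trivial, so let $x\ne g$.

The cell $x$ is placed in $S$ for $q=1$. Let $q$ be the last value for which it is placed in $S$. After that stage,
$$q/2<1-V(x)\le\varphi(x)+4\eta q.$$
If $q/2\ge\theta$, the first inequality holds because $x$ is not selected at the next stage. Otherwise it holds because $1-V(x)\ge\varphi(x)\ge\theta$.

It follows that
$$1-V(x)\le\frac{\varphi(x)}{1-8\eta}\le(1+\delta)\varphi(x),$$
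and later stages only increase $V$. By Proposition 1 and the choice of $\theta$,
$$\varphi(x)\le\varphi_0(x)+Cn^{-k-1}.$$
Since $n$ is large, Statement 3 follows. ∎

## 7. Summary & Future Research

For a fixed location-independent motion model satisfying (A1) and (A2), a plan with the completeness and no-local-maxima properties sought in [1] can be computed in $n^{1+o(1)}/\delta$ operations. From every start, its collision probability is within a factor $1+\delta$ of the minimum, up to an additive $n^{-k}$. The result is asymptotic. Its constants depend on the motion model and are large, and we report no experiments.

### 7.1 Future Work

1. **Higher accuracy.** Interior point methods depend only logarithmically on $1/\delta$. We do not know whether this can be matched in almost-linear time.
2. **Nearly hopeless starts.** Statement 3 controls the relative error of the collision probability. It gives no relative bound on a very small success probability.
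3. **Richer dynamics.** Both estimates use translation invariance. Heading states and location-dependent errors need further arguments.
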